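# Decomposable Arrangements in Pure Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleuret and Geman learn visual features by repeatedly merging conjunctions of binary tests whose correlation on a training set is at least $\rho$. We ask how large these "decomposable" arrangements can grow when there is nothing to learn. There are $n$ images and $N=e^{(\alpha+o(1))n}$ independent tests, each positive on a random half of the images; $\rho$ is fixed and $n\to\infty$. We prove that there is a sharp threshold in $\alpha$. Below it the largest arrangement has bounded size. Above it the size is a power of $N$, with an exponent given by a variational formula. The transition occurs while the graph of false pairwise correlations still has bounded components.

For sizes which are powers of two, we solve the problem in closed form. The threshold is a series of mutual informations, the critical exponents vary continuously with $\rho$, and bottom-up merging attains the optimal size exponent, to any prescribed accuracy, in time $N^{2+o(1)}$. For $\rho$ close to one, the closed form holds near the threshold with no restriction on sizes.

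## 1 Introduction

We study overfitting in the feature learning scheme of (Fleuret & Geman 2001). The raw material is a pool of binary tests, each present on about half of the training images. Two tests are merged into a conjunction if their empirical correlation is at least $\rho$. Conjunctions of nearly equal size are merged by the same rule, and so on. The resulting *decomposable arrangements* remain likely on the training set even when they are large, and this is what makes them useful for detection.

Fleuret and Geman argue that a modest training set is enough, since only correlations are estimated. They also report that some learned decompositions fail on fresh data. This suggests a question which does not appear to have been raised: *How large an arrangement can be assembled from noise, and how many images are needed to prevent it?*

Chance correlations between *given* variables are well understood (Hero & Rajaratnam 2011), (Cai & Jiang 2012). So are many configurations of a *fixed* number of random binary vectors (Guruswami, Mosheiff, Resch, Silas & Wootters 2021). Here, however, each round creates the variables for the next round, and there is no limit on the number of rounds.

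The mechanism is easy to describe informally. Suppose there are $e^{ne_j}$ arrangements of size $2^j$, and two of them are correlated by accident with probability $e^{-nJ_j}$. Then one expects
$$e_{j+1}=2e_j-J_j.$$
Larger conjunctions are positive on fewer images, so accidents become cheaper: $J_j\to0$. The supply of arrangements should therefore either run out after a bounded number of rounds or pass through a bottleneck and never run out.

We prove this dichotomy for arrangements of arbitrary size. For powers of two we show that the recursion is exact and that the bottleneck determines the size of the largest arrangement. One consequence concerns small $\rho$. About $4\rho^{-2}\log N$ images are needed to exclude false pairs, but half as many suffice to keep false arrangements bounded. If the number of images is smaller than this by a fixed factor, there is a false arrangement of size $N^{1-o(1)}$.

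## 2 Organization of the Paper

The model and an information bound are given in §3, and the threshold theorem in §4. The threshold is evaluated in §5, and §6 shows that a bottom-up learner finds the false arrangements. Numerical values and comparisons with earlier work follow in §7, and limitations are discussed in §8. The proofs are in the Appendices.

## 3 Features

Logarithms are natural unless a base is shown. We write $H$ for entropy, $I$ for mutual information, $h$ for the binary entropy function, and $\bar x=1-x$. "W.h.p." means with probability tending to one as $n\to\infty$.

### 3.1 The Null Model

Fix $0<\rho<1$ and $\alpha>0$. Let $n\to\infty$ through even integers, with $n^{-1}\log N\to\alpha$. The tests $X_1,\dots,X_N$ are independent, each uniform on the vectors in $\{0,1\}^n$ with $n/2$ ones. This is what remains of any pool of tests of incidence one-half after the responses of each test are shuffled independently.

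For $A\subset\{1,\dots,N\}$ put $X_A=\prod_{i\in A}X_i$. Correlations are computed over the $n$ images.

**Definition** (Fleuret & Geman 2001)**:** *An arrangement $A$ is decomposable if $|A|=1$, or if $A$ is the disjoint union of decomposable arrangements $B,C$ with $||B|-|C||\le1$ and $\operatorname{corr}(X_B,X_C)\ge\rho$.*

Let $K$ be the largest size of a decomposable arrangement, and let $K_2$ be the largest such size which is a power of two.

### 3.2 Admissible Laws

Let $T_k$ be the binary tree with root $\{1,\dots,k\}$ in which each node $v$ of size $s\ge2$ splits into children $v',v''$ of sizes $\lfloor s/2\rfloor,\lceil s/2\rceil$. For a random $Y\in\{0,1\}^k$, let $Y_S$ be the subvector indexed by $S$, and put $Z_v=\prod_{i\in v}Y_i$.

A law $\mu$ of $Y$ is *admissible* if each $Y_i$ has mean $1/2$ and $\operatorname{corr}(Z_{v'},Z_{v''})\ge\rho$ at every split. Thus an arrangement is decomposable exactly when some ordering of its tests has an admissible empirical law. Let $\mathcal M_k$ be the set of admissible laws, and let $w(\mu)$ be the mean of $Z_{\rm root}$.

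The function $F(x,y)=xy+\rho\sqrt{x\bar xy\bar y}$ is increasing in each argument on $(0,1/2]^2$. Following Fleuret and Geman, put
$$U(1)=1/2,\qquad U(k)=F\big(U(\lfloor k/2\rfloor),U(\lceil k/2\rceil)\big).$$
By induction, $U$ is nonincreasing and every admissible law satisfies
$$U(|v|)\le P(Z_v=1)\le 1/2. \tag{1}$$
In particular $\mathcal M_k$ is compact. It is nonempty because the $Y_i$ may all be equal.

### 3.3 An Information Bound

Define $D(S)=D_\mu(S)=|S|\log2-H(Y_S)$. Telescoping over the tree gives
$$D(S)=\sum_{v\text{ internal}} I(Y_{S\cap v'};Y_{S\cap v''}). \tag{2}$$
Two binary variables with common mean $u$ and correlation $\rho$ have mutual information
$$J(u)=h(u)-u\,h\big((1-\rho)\bar u\big)-\bar u\,h\big((1-\rho)u\big).$$

**Lemma 1:** *$J$ is strictly increasing on $(0,1/2]$. If two binary variables have means in $[u,1/2]$ and correlation at least $\rho$, their mutual information is at least $J(u)$.*

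Together with (1) and data processing, this shows that under any admissible law
$$I(Y_{v'};Y_{v''})\ge J\big(U(|v''|)\big). \tag{3}$$

## 4 The Threshold

Define
$$g(\mu)=\min_{\emptyset\ne S\subset\{1,\dots,k\}}\{\alpha|S|-D_\mu(S)\},\qquad g_k=\max_{\mu\in\mathcal M_k}g(\mu),\qquad G=\limsup_{k\to\infty}g_k.$$
These depend on $\alpha$, and $G=-\infty$ is allowed. Write $G^+=\max(G,0)$.

**Theorem 1:** *For every $\rho\in(0,1)$ and $\alpha>0$,*
$$n^{-1}\log K\longrightarrow G^+(\alpha)\quad\text{in probability},$$
*and $G^+$ is continuous. There is a threshold $\alpha_*\in(0,\infty)$, depending only on $\rho$, such that:*

- *if $\alpha<\alpha_*$, then w.h.p. $K$ is at most a constant depending on $\alpha$ and $\rho$;*
- *if $\alpha>\alpha_*$, then $G(\alpha)>0$, so that $K=N^{G/\alpha+o(1)}$ w.h.p.*

**Note:** Away from $\alpha_*$ there is no intermediate regime. For example, $K$ cannot grow like a power of $n$.

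## 5 Evaluating the Threshold

### 5.1 Powers of Two

Put $u_j=U(2^j)$, so that $u_0=1/2$ and $u_{j+1}=u_j(\rho+(1-\rho)u_j)$. Define
$$J_j=J(u_j),\qquad \alpha_m=\sum_{j<m}\frac{J_j}{2^{j+1}},\qquad \alpha_c=\sum_{j=0}^\infty\frac{J_j}{2^{j+1}},\qquad e_j=2^j(\alpha-\alpha_j).$$
The $J_j$ decrease strictly to zero. The $e_j$ solve the recursion of §1, with $e_0=\alpha$.

**Theorem 2:** *Let $0<\rho<1$.*

*(a) If $\alpha_m<\alpha<\alpha_{m+1}$, then $K_2=2^m$ w.h.p.*

*(b) If $\alpha>\alpha_c$, then*
$$n^{-1}\log K_2\longrightarrow\gamma(\alpha):=\min_{j\ge0}e_j>0\quad\text{in probability}.$$
*Moreover, $\gamma(\alpha)=\alpha$ if and only if $\alpha\ge J_0$.*

*(c) Let*
$$\beta=\frac1{\log_2(2/\rho)},\qquad \xi(\delta)=\left(\frac{\log(1/\delta)}{\delta}\right)^{\beta}.$$
*For small $\delta>0$, we have $K_2\asymp\xi(\delta)$ w.h.p. at $\alpha=\alpha_c-\delta$, and $\gamma(\alpha_c+\delta)\asymp\delta\,\xi(\delta)$. The implied constants depend only on $\rho$.*

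Thus the two critical exponents are $\beta$ and $1-\beta$, with logarithmic corrections.

### 5.2 Arbitrary Sizes

**Theorem 3:** *(a) For every $\rho\in(0,1)$,*
$$2\alpha_c-J_0\le\alpha_*\le\alpha_c\qquad\text{and}\qquad J_0/2<\alpha_*<J_0.$$

*(b) As $\rho\to0$, $\alpha_*\sim\rho^2/2$. More precisely, fix $\lambda>0$, put $\alpha=\lambda\rho^2/2$, and let $\rho$ be sufficiently small. If $\lambda<1$ and $1/(1-\lambda)$ is not an integer, then $K=\lfloor1/(1-\lambda)\rfloor$ w.h.p. If $\lambda>1$, then $K=N^{1-o(1)}$ w.h.p.*

*(c) There is $\rho_0<1$ such that, for each $\rho\in(\rho_0,1)$ and all $\alpha$ in an open interval containing $\alpha_c$, we have $K=K_2$ w.h.p. For such $\rho$, therefore, $\alpha_*=\alpha_c$ and Theorem 2(c) describes $K$ itself.*

**Notes:** i) By Theorem 2(a), the first false pair appears at $\alpha=J_0/2$, strictly before the transition.

ii) Join two tests if their correlation is at least $\rho$. By symmetry, the edges of any fixed tree are present independently, each with probability $e^{-nJ_0+o(n)}$. The expected number of trees on $s$ vertices is thus $e^{n(s\alpha-(s-1)J_0)+o(n)}$. For $\alpha<J_0$, all components are therefore bounded w.h.p. So for $\alpha_*<\alpha<J_0$, exponentially large arrangements are present although the pairwise correlations show no large structure.

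## 6 Feature Learning

One might hope that false arrangements are too hard to find to matter. Consider the following version of bottom-up learning, for $\alpha>\alpha_c$ and a fixed depth $m$.

- Let $\mathcal F_0$ consist of the single tests.
- For $j<m$, form all unions of two disjoint members of $\mathcal F_j$ with correlation at least $\rho$, recording their decompositions. Keep each union independently with probability $\theta_j=e^{-n(\gamma-J_j)^+}$. The survivors form $\mathcal F_{j+1}$.
- Classify the members of $\mathcal F_m$ by the set of images on which they are positive. In each class, greedily choose a maximal disjoint subfamily. From the largest subfamily take $2^\ell$ members, with $\ell$ maximal, and merge them in pairs until one arrangement remains.

All merges in the last step have correlation one, so the output is decomposable.

**Theorem 4:** *For every $\alpha>\alpha_c$ and $\eta>0$ there is a depth $m$ such that, w.h.p., all the families have at most $N^{1+o(1)}$ members, the running time is at most $N^{2+o(1)}$, and the output has size at least $e^{n(\gamma-\eta)}$.*

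For powers of two, then, nearly quadratic computation reaches both the threshold and the optimal exponent.

## 7 Numerical Values and Comparisons

### 7.1 The Case $\rho=0.1$

This is the value used by Fleuret and Geman.

| $j$ | $u_j$ | $J_j$ | $\alpha_{j+1}$ |
|---|---|---|---|
| 0 | 0.5 | 0.005008 | 0.002504 |
| 1 | 0.275 | 0.004861 | 0.003719 |
| 2 | 0.09556 | 0.004135 | 0.004236 |
| 3 | 0.01778 | 0.002304 | 0.004380 |
| 4 | 0.00206 | 0.000635 | 0.004400 |
| 5 | 0.00021 | 0.000111 | 0.004402 |

Table 1: Rounded values for $\rho=0.1$. The last column is the threshold for size $2^{j+1}$.

Here $\alpha_c\approx0.00440$, $2\alpha_c-J_0\approx0.00380$ and $\beta\approx0.231$. Asymptotically, false pairs appear when $n$ drops below about $399\log N$. False arrangements of size 16 appear near $228\log N$, and by $227\log N$ there are exponentially large ones.

### 7.2 Comparisons

Cai & Jiang (2012) determine the largest pairwise correlation among exponentially many spherically distributed vectors. Hero & Rajaratnam (2011) find phase transitions in pairwise screening. The binary counterpart of these results is the first threshold $\alpha_1$. Sun & Nobel (2008) study conjunctions which are frequent by chance, with no recursive condition.

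The closest work in method is (Guruswami et al. 2021). It gives entropy formulas for the threshold at which a random code contains a configuration of fixed size, under symmetry and convexity assumptions. Lemmas 2 and 3 below use the same combination of types and second moments, with a minimum over subconfigurations as in the small subgraph theorem (Bollobás 1981). What is new here is the passage to unbounded size, the solution of the resulting optimization over trees, and the critical behavior.

Two further ideas are borrowed. Recursions for list sizes under repeated merging appear in the generalized birthday algorithm (Wagner 2002), (Minder & Sinclair 2012). The averaging step in Lemma 4 is in the spirit of correlation rounding (Raghavendra & Tan 2012).

## 8 Discussion

A large decomposable arrangement is evidence of structure only on one side of a sharp boundary. On the other side, noise supplies conjunctions of exponentially many tests which are positive on a fixed fraction of the training set. On a new image with independent fair responses, such a conjunction of size $k$ is positive with probability $2^{-k}$. Adding genuine tests to the pool does not remove these arrangements.

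The results have limits. They are asymptotic and ignore factors polynomial in $n$, so they do not evaluate any particular experiment. Fleuret and Geman also require their arrangements to cover the training set and to be spatially spread out, and we have not modeled these constraints. Finally, for intermediate $\rho$, including $0.1$, we have a variational formula and bounds for $\alpha_*$, but we have not decided whether $\alpha_*=\alpha_c$.

## Appendix A: Proof of Lemma 1

Let $Z,Z'$ have means $x\le y\le1/2$. For fixed means, the mutual information is convex in the correlation and vanishes at zero. We may therefore assume that the correlation equals $\rho$. Call the resulting information $\mathcal I(x,y)$.

Put $\sigma=\sqrt{x\bar x}$, $t=\sqrt{\bar y/y}$ and $\psi=-h$. The conditional means of $Z$ given $Z'=0$ and $Z'=1$ are
$$a=x-\rho\sigma/t,\qquad b=x+\rho\sigma t,$$
and $\mathcal I=\bar y\psi(a)+y\psi(b)-\psi(x)$. As $y$ is decreased to $x$, the value $a$ increases and $b$ stays at most $x+\rho\bar x<1$. Hence all the intermediate joint laws exist.

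We have
$$\bar y\frac{da}{dt}=y\frac{db}{dt}=\rho\sigma y,\qquad \frac{dy}{dt}=-\frac{2\rho\sigma y}{b-a}.$$
By the error formula for the trapezoid rule,
$$\frac{\partial\mathcal I}{\partial t}=2\rho\sigma y\left[\frac{\psi'(a)+\psi'(b)}2-\frac{\psi(b)-\psi(a)}{b-a}\right]=\frac{\rho\sigma y}{b-a}\int_a^b(s-a)(b-s)\psi'''(s)\,ds.$$
The function $\psi'''(s)=\bar s^{-2}-s^{-2}$ is increasing and odd about $1/2$. Pairing $s$ with $a+b-s$ shows that the integral is negative whenever $a+b<1$. For $x<1/2$ this condition holds, because $t\le\sqrt{\bar x/x}$ gives
$$a+b=2x+\rho\sigma(t-1/t)\le2x+\rho(1-2x)<1.$$

Since $t$ decreases with $y$, the information increases with $y$ for $y\ge x$. Thus $\mathcal I(x,y)\ge J(x)$. By symmetry, $J'(x)=2\,\partial_y\mathcal I(x,x)>0$ for $x<1/2$. Both assertions follow. ∎

## Appendix B: Proof of Theorem 1

We use the method of types (Csiszár & Körner 2011). For fixed $s$, there are polynomially many possible empirical laws, or *types*, of $s$ tests. A given type $\nu$ occurs with probability
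$$\exp\big(-nD_\nu(\{1,\dots,s\})+O(\log n)\big), \tag{4}$$
uniformly in $\nu$.

**Lemma 2:** *Fix $k$ and $\eta>0$. W.h.p., every family of disjoint decomposable arrangements of size $k$ has at most $e^{n(g_k+\eta)}$ members. In particular, if $g_k<0$ there are w.h.p. no such arrangements.*

**Proof:** For each admissible type $\nu$, choose a set $S$ attaining the minimum in $g(\nu)$. By (4), the expected number of $|S|$-tuples whose type is the $S$-marginal of $\nu$ is at most $e^{ng_k+o(n)}$. Disjoint arrangements of type $\nu$ yield distinct such tuples. Sum over $\nu$ and apply Markov's inequality. ∎

**Lemma 3:** *Let $\mu\in\mathcal M_k$ with $g(\mu)>0$. W.h.p. there is a decomposable arrangement of size $k$. If also $g(\mu)>h(w(\mu))$, then for every $\eta>0$ there is w.h.p. a decomposable arrangement of some size*
$$k2^\ell\ge e^{n(g(\mu)-h(w(\mu))-\eta)}.$$

**Proof:** We first approximate $\mu$ by admissible types. Mix $\mu$ with a small amount of the law under which all the $Y_i$ equal one fair bit. At each split, this increases the two diagonal cells of the $2\times2$ table relative to the other two. The squared correlation is the product of
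$$P(Z_{v'}=1\mid Z_{v''}=1)-P(Z_{v'}=1\mid Z_{v''}=0)$$
and the same expression with $v',v''$ exchanged. Both factors increase strictly unless the correlation is already one. Hence all correlations of the mixture exceed $\rho$.

Any law with fair marginals is within $O(1/n)$ of a type with fair marginals: round it, then change a bounded number of entries in each test. Letting the mixing weight tend to zero slowly, we obtain admissible types $\mu_n\to\mu$.

Divide the tests into $k$ groups of size $N'=\lfloor N/k\rfloor$, discarding the remainder. Consider tuples whose $i$th entry is in group $i$, and call a tuple *good* if it has type $\mu_n$. Let $q_S$ be the probability that its $S$-part has the correct marginal type, and let $q$ be the probability that it is good. By invariance under permutations of the images, two tuples agreeing exactly in the positions $S$ are both good with probability $q^2/q_S$.

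Let $W$ count the good tuples. Let $R$ count the ordered pairs of good tuples which share a test, including identical pairs. Then
$$\operatorname{Var}W\le ER\le(EW)^2\sum_{S\ne\emptyset}\frac1{(N')^{|S|}q_S}=(EW)^2e^{-ng(\mu)+o(n)}. \tag{5}$$
So w.h.p. $W\ge EW/2$ and $R\le n\,ER$. By Turán's theorem, there are at least $W^2/R\ge e^{ng(\mu)-o(n)}$ disjoint good tuples.

Each of their conjunctions is positive on exactly $nw(\mu_n)$ images, and there are at most $e^{nh(w(\mu_n))}$ sets of that size. Hence at least $e^{n(g(\mu)-h(w(\mu)))-o(n)}$ of the conjunctions coincide on the training set. Take $2^\ell$ of these, with $\ell$ maximal, and merge them in pairs. Every new split has correlation one. ∎

Restricting an admissible law to a node cannot decrease $g$. Therefore $g_k\le g_{\lfloor k/2\rfloor}$, and
$$G_m=\max_{2^m\le k\le2^{m+1}}g_k$$
decreases to $G$.

We shall also need the *double* of a law $\nu\in\mathcal M_k$. Draw bits $Z,Z'$ with mean $w=w(\nu)$ and correlation $\rho$. Then draw two vectors independently, from $\nu$ conditioned on the root product being $Z$ and $Z'$ respectively. Their joint law belongs to $\mathcal M_{2k}$. Its root mean is $F(w,w)$, and the mutual information between its halves is $J(w)$.

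The loss $h(w(\mu))$ in Lemma 3 need not be small for an optimal $\mu$. The next lemma removes it.

**Lemma 4:** *If $G\ge0$ and $\eta>0$, there is an admissible $\mu$ with $g(\mu)\ge G-\eta$ and $h(w(\mu))\le\eta$.*

**Proof:** Choose $r$ with $h(u_r)\le\eta$. Then choose integers $\ell,M$ so that
$$2^{-\ell}\log2+h(1/(2M))\le2^{-r}\eta.$$
Since $G_{\ell M}\ge G$, there is an admissible law of size at least $2^{\ell M}$ with $g\ge G$. Its tree is complete to depth $\ell M$.

The average of $P(Z_v=1)$ over the nodes at depth $d$ is nondecreasing in $d$ and lies in $[0,1/2]$. So it increases by at most $1/(2M)$ over some stretch of $\ell$ levels. Hence there is a node $v$ whose $2^\ell$ descendants $b$, taken $\ell$ levels down, satisfy $P(Z_b\ne Z_v)\le1/(2M)$ on average. By the inequalities of Fano and Jensen,
$$\sum_bH(Z_b\mid Z_v)\le2^\ell h(1/(2M)).$$

For each $b$, let $S_b\subset b$, possibly empty, minimize
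$$\Psi_b(S)=(\alpha-\log2)|S|+H(Y_S\mid Z_b).$$
Put $S=\bigcup_bS_b$. Using $g\ge0$, conditioning on $Z_v$, and applying subadditivity,
$$0\le(\alpha-\log2)|S|+H(Y_S)\le\log2+\sum_b\big[\Psi_b(S_b)+H(Z_b\mid Z_v)\big].$$
Therefore some $b$ has $\Psi_b\ge-2^{-r}\eta$ on all its subsets. Let $\nu$ be the restriction of the law to this $b$, so that $g(\nu)\ge G$.

Let $\mu$ be obtained by doubling $\nu$ a total of $r$ times. Then $w(\mu)\le u_r$. The density of $\mu$ is the product of the densities of $2^r$ blocks with law $\nu$, times a function of their root products. Consequently, each block is independent of the others given its own root product.

Now let $S$ be nonempty, with parts $S_1,\dots,S_{2^r}$ in the blocks, numbered so that $S_1\neq\emptyset$. Let $Z^{(i)}$ be the root product of block $i$. The chain rule gives
$$H(Y_S)\ge H(Y_{S_1})+\sum_{i\ge2}H(Y_{S_i}\mid Z^{(i)}).$$
Hence $\alpha|S|-D_\mu(S)\ge g(\nu)-2^r\cdot2^{-r}\eta\ge G-\eta$. ∎

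**Proof of Theorem 1:** Fix $m$. If $K\ge2^m$, cut a largest arrangement at the depth $d$ for which $2^m\le K/2^d<2^{m+1}$. This produces at least $K/2^{m+1}$ disjoint decomposable arrangements with sizes in $[2^m,2^{m+1}]$. By Lemma 2, w.h.p.
$$n^{-1}\log K\le G_m^++\eta,$$
and w.h.p. $K<2^m$ if $G_m<0$. Letting $m$ grow gives the upper bound, and shows that $K$ is bounded when $G<0$. When $G>0$, Lemmas 3 and 4 give the matching lower bound.

Since every $S$ in the definition of $g$ is nonempty, $G(\alpha+\delta)\ge G(\alpha)+\delta$ for $\delta>0$. Thus $\alpha_*=\inf\{\alpha>0:G(\alpha)\ge0\}$ has the two stated properties. It is positive and finite by the bounds on $g_k$ in Appendix D(a), which do not use Theorem 1.

Finally, $G$ is a decreasing limit of continuous functions of $\alpha$, so $G^+$ is upper semicontinuous. Suppose $G(\alpha)>0$, and take $\mu$ from Lemma 4 with $\eta$ small. By Lemma 3 and the limit just proved, $G^+\ge g(\mu)-h(w(\mu))$ at all nearby parameters. The right side is continuous in the parameter and is at least $G(\alpha)-2\eta$ at $\alpha$. So $G^+$ is also lower semicontinuous. ∎

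## Appendix C: Proof of Theorem 2

In $T_{2^m}$, a node has *height* $j$ if its size is $2^j$. Say that $S$ *branches* at $v$ if it meets both children of $v$.

**Lemma 5:** *Let $m\geq1$ and $c_0\ge\dots\ge c_{m-1}\ge0$. Let $C(S)$ be the sum of $c_{\mathrm{height}(v)-1}$ over the nodes $v$ at which $S$ branches. For nonempty $S$,*
$$\alpha|S|-C(S)\ge\min_{0\le i\le m}\Big(2^i\alpha-\sum_{j<i}2^{i-j-1}c_j\Big).$$

**Proof:** Put $s=|S|$, and let $s_j$ be the number of nodes of height $j$ which meet $S$. There are $s_j-s_{j+1}$ branchings at height $j+1$. With $c_m=0$, summation by parts gives
$$\alpha s-C(S)=(\alpha-c_0)s+\sum_{j=1}^m(c_{j-1}-c_j)s_j.$$
Now $s_j\ge\max(s2^{-j},1)$, with equality for all $j$ when $S$ is a node. Substituting gives a lower bound which is piecewise linear in $s\in[1,2^m]$, with breakpoints at powers of two. Its minimum is at some $s=2^i$, where it equals the value for a node of height $i$. ∎

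By (2) and (3), every admissible law has $D(v)\ge2^j\alpha_j$ at each node of height $j$. Hence $g_{2^m}\le\min_{j\le m}e_j$.

Conversely, let $\mu^*_m$ be obtained by doubling a fair bit $m$ times. Its root mean is $u_m$. In (2), a term vanishes unless $S$ branches at $v$, and otherwise it is at most $J_{\mathrm{height}(v)-1}$. The $J_j$ are decreasing, so Lemma 5 applies, and
$$g_{2^m}=g(\mu_m^*)=\min_{j\le m}e_j. \tag{6}$$

Part (a) follows from (6) and Lemmas 2 and 3.

For (b), note that $e_j\to\infty$ and all $e_j$ are positive, so $\gamma>0$. Cutting a largest arrangement into pieces of size $2^j$ and applying Lemma 2 gives $n^{-1}\log K_2\le e_j+\eta$ w.h.p. Lemma 3 applied to $\mu_m^*$ gives $n^{-1}\log K_2\ge\gamma-h(u_m)-\eta$ w.h.p., and $u_m\to0$. Since $e_{j+1}-e_j=e_j-J_j$ and $J_j$ decreases, the minimum is at $j=0$ exactly when $\alpha\ge J_0$.

For (c), the $u_j$ decay geometrically and $u_{j+1}/u_j=\rho+(1-\rho)u_j$, so $u_j\asymp\rho^j$. Also $J(u)\sim\rho u\log(1/u)$ as $u\to0$. Hence the decreasing sequence
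$$t_j=2^j(\alpha_c-\alpha_j)=\sum_{i\ge0}2^{-i-1}J_{j+i}$$
satisfies $t_j\asymp(j+1)\rho^j$.

Let $m$ be the largest index with $t_m>2^m\delta$. Then $(2/\rho)^m\asymp m/\delta$, and so $2^m\asymp\xi(\delta)$.

- At $\alpha_c-\delta$ we have $e_j=t_j-2^j\delta$. Thus $e_j>0$ for $j\le m$ and $e_{m+2}<0$, and w.h.p. $K_2\in\{2^m,2^{m+1}\}$.
- At $\alpha_c+\delta$ we have $e_j=t_j+2^j\delta$. Thus every $e_j$ is at least $2^m\delta$, while $e_{m+1}\le2^{m+2}\delta$. ∎

## Appendix D: Proof of Theorem 3

**Part (a).** By (6), $G\ge\inf_je_j$. Hence $\alpha_*\le\alpha_c<J_0$.

Let $2^d\le k<2^{d+1}$. At depth $d$, the tree $T_k$ has $k-2^d$ nodes of size two. For $1\le j\le d$, it has $2^{d-j}$ nodes at depth $d-j$, and their children have size at most $2^j$. By (2) and (3),
$$D(\mathrm{root})\ge(k-2^d)J_0+2^d\sum_{j=1}^d2^{-j}J_j\ge k\sum_{j=1}^d2^{-j}J_j.$$
So $g_k\to-\infty$ whenever $\alpha<\sum_{j\ge1}2^{-j}J_j=2\alpha_c-J_0$.

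Next, Pinsker's inequality gives $J(u)\ge2\rho^2u\bar u$, and $u_1\ge1/4$. Thus $J_1\ge3\rho^2/8$. On the other hand,
$$J_0=\sum_{i\ge1}\frac{\rho^{2i}}{2i(2i-1)}\le\rho^2\log2,$$
so $J_1>J_0/2$. Every $T_k$ with $k\ge3$ has a node of size three or four. At such a node, $D(v)$ is at least $J_0+J_1$ or $2J_0+J_1$ respectively. Therefore
$$\alpha_*\ge\min\Big\{\frac{J_0+J_1}3,\frac{2J_0+J_1}4\Big\}>\frac{J_0}2.$$

**Part (b).** As $\rho\to0$, we have $U(k)\to2^{-k}$ for each $k$. Two bits with correlation $\rho$ and means bounded away from zero and one have mutual information $(1+o(1))\rho^2/2$. Since $J_j\le J_0$, both bounds $2\alpha_c-J_0$ and $\alpha_c$ are asymptotic to $\rho^2/2$. If $\lambda>1$, then eventually $\alpha>J_0$, and Theorem 2(b) applies.

Suppose $\lambda<1$, and fix $k$. By (2) and (3),
$$g_k\le\big(1-k(1-\lambda)+o(1)\big)\rho^2/2.$$
Conversely, for small $\rho$ we can couple the halves of every split through their root products, as in doubling, with correlation exactly $\rho$. A set $S$ branches $|S|-1$ times, so this law has $D(S)\le(|S|-1+o(1))\rho^2/2$. The upper bound on $g_k$ is therefore asymptotically attained.

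With $k_0=\lfloor1/(1-\lambda)\rfloor$, it follows for small $\rho$ that $g_{k_0}>0$ and that $g_k<0$ for $k_0<k\le2k_0+1$. Every larger arrangement contains one with size in this range. Apply Lemmas 2 and 3.

**Part (c).** Put $\epsilon=1-\rho\le1/2$. Below, $c$ and $C$, with or without primes, denote positive absolute constants. Define
$$\phi(k)=\sum_{j\ge0}2^{-j-1}J(U(2^jk)).$$
Then $\phi(1)=\alpha_c$, the function $\phi$ is nonincreasing and tends to zero, and
$$2\phi(a)=J(U(a))+\phi(2a). \tag{7}$$
We show that odd splits can save only $O(\epsilon^2)$ per node of size three, whereas each such node costs an extra amount of order $\epsilon$.

*Step 1. For $2^m\le a<2^{m+1}$,*
$$\phi(a)-\phi(a+1)\le C\epsilon^2(m+1)(5/6)^m. \tag{8}$$

Since $xy\le\sqrt{x\bar xy\bar y}$ on $(0,1/2]^2$,
$$\frac{\partial\log F}{\partial\log x}\le\frac{1+\rho/2}{1+\rho}\le\frac56.$$
For $a\ge2$, the recursions for $U(a)$ and $U(a+1)$ differ in just one argument. Also $\log(U(1)/U(2))\le\epsilon$. By induction, $\log(U(a)/U(a+1))\le(5/6)^m\epsilon$.

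The doubling map $u\mapsto u(\rho+\epsilon u)$ expands logarithmic distances by at most $3/2$. Therefore
$$\log\frac{U(2^ja)}{U(2^j(a+1))}\le(3/2)^j(5/6)^m\epsilon.$$

Next,
$$J'(u)=h'(u)-\big[h(\epsilon\bar u)-h(\epsilon u)\big]-\epsilon\big[\bar uh'(\epsilon u)-uh'(\epsilon\bar u)\big]\le h'(u),$$
so $uJ'(u)\le1-2u$. Each doubling lowers the mean by $\epsilon u\bar u\le\epsilon/4$. Hence $1-2u\le\epsilon(m+1+j)/2$ whenever $u\ge U(2^j(a+1))$. Multiplying these estimates and summing against $2^{-j-1}$ proves (8).

*Step 2. For small $\epsilon$, every node $v$ of size three has $D(v)\ge2J_0+c\epsilon$.*

Here $J_0=\log2-h(\epsilon/2)$. Let the pair $Y_1,Y_2$ in $v$ disagree with probability $t\epsilon/2$, where $t\in[0,1]$. Then $Z=Y_1Y_2$ has mean $y=1/2-t\epsilon/4$, and
$$D(v)\ge2\log2-h(t\epsilon/2)-H(Y_3\mid Z).$$
Put $p=P(Y_3=1,Z=0)$ and $q=P(Y_3=0,Z=1)$. Then
$$p-q=t\epsilon/4,\qquad p+q\le\tfrac12-\rho\sqrt{y\bar y}\le\epsilon/2+\epsilon^2/8.$$
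The ratios $p/\bar y$ and $q/y$ are at most $C\epsilon$. For small $\epsilon$ their difference is
$$\frac{(t\epsilon/4)(1/2-p-q)}{y\bar y}\ge t\epsilon/4.$$
Since $h''\le-1/(C\epsilon)$ in this range,
$$H(Y_3\mid Z)=\bar yh(p/\bar y)+yh(q/y)\le h(p+q)-c't^2\epsilon\le h(\epsilon/2)-c't^2\epsilon+o(\epsilon),$$
uniformly in $t$. Also $h(\epsilon/2)-h(t\epsilon/2)\ge(1-t)\epsilon/2$ for small $\epsilon$. The sum $(1-t)/2+c't^2$ is bounded below on $[0,1]$, which proves the claim.

*Step 3.* Put $\Delta(v)=D(v)+\phi(|v|)-\alpha_c|v|$, which vanishes at the leaves. By (3) and (7), and using $\phi(2a+1)\ge\phi(2a+2)$,
$$\Delta(v)-\Delta(v')-\Delta(v'')\ge\begin{cases}0,&|v|=2a,\\ -(\phi(a)-\phi(a+1)),&|v|=2a+1.\end{cases}$$
For $|v|=3$, Step 2, (7) and $\phi(3)\ge\phi(4)$ give
$$\Delta(v)\ge c\epsilon+\phi(1)-J_1\ge c\epsilon-(\phi(1)-\phi(2)).$$

Suppose $k$ is not a power of two. Any size above three which is not a power of two has a child size which is not a power of two. Hence $T_k$ has $\tau\ge1$ nodes of size three, and every odd internal node contains one of them.

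For each $m$, the nodes of size $2a+1$ with $2^m\le a<2^{m+1}$ are pairwise disjoint, so there are at most $\tau$ of them. Summing (8) over $m$ gives, for small $\epsilon$,
$$\Delta(\mathrm{root})\ge\tau(c\epsilon-C'\epsilon^2)\ge c\epsilon/2.$$
Thus, for every $k$ which is not a power of two,
$$g_k\le k(\alpha-\alpha_c)+\phi(k)-c\epsilon/2.$$

Choose $k_0=2^{m_0}\ge4$ with $\phi(k_0)<c\epsilon/4$, and let
$$\alpha_{m_0}<\alpha<\alpha_c+\frac{c\epsilon}{8k_0}.$$
Then $g_k<0$ for every $k\in[k_0,2k_0]$ which is not a power of two. Any larger arrangement whose size is not a power of two contains one of these sizes. By Lemma 2, w.h.p. all decomposable arrangements of size at least $k_0$ have sizes which are powers of two. By (6) and Lemma 3, w.h.p. $K_2\ge k_0$. Hence $K=K_2$ w.h.p. ∎

## Appendix E: Proof of Theorem 4

Let $j^*$ be the first index with $e_j\ge J_j$. The sequence $e_j$ decreases up to $j^*$ and is nondecreasing afterwards, so $\gamma=e_{j^*}$. Moreover, $J_j>\gamma$ for $j<j^*$ and $J_j\le\gamma$ for $j\ge j^*$.

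Put $\tilde J_j=\max(J_j,\gamma)$, so that $\theta_j=e^{-n(\tilde J_j-J_j)}$. Define $\tilde e_0=\alpha$ and $\tilde e_{j+1}=2\tilde e_j-\tilde J_j$. Then $\tilde e_j=e_j$ for $j\le j^*$, and $\tilde e_j=\gamma$ afterwards. In particular, $\gamma\le\tilde e_j\le\alpha$.

Attach in advance an independent retention coin to every possible decomposition. By (3) and (4),
$$E|\mathcal F_j|\le N^{2^j}e^{-n2^j\alpha_j+o(n)}\prod_{i<j}\theta_i^{2^{j-i-1}}=e^{n\tilde e_j+o(n)}.$$
Markov's inequality bounds the sizes of the families by $N^{1+o(1)}$. Since $m$ is fixed and $n=O(\log N)$, the bound on the running time follows.

Choose $m$ with $h(u_m)<\min(\eta,\gamma)/2$. Repeat the proof of Lemma 3 for $\mu_m^*$, now calling a tuple good only if, in addition, the coins at all its internal nodes succeed. Good tuples belong to $\mathcal F_m$.

Two tuples agreeing exactly on $S$ share the coins at the internal nodes contained in $S$, and no others. So (5) holds with $q_S$ multiplied by the retention probabilities of these nodes. The set $S$ branches at each of them. The modified $q_S$ is therefore at least $e^{-nC(S)-o(n)}$, where $C(S)$ is as in Lemma 5 with $c_j=\tilde J_j$.

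This sequence is nonincreasing, so Lemma 5 gives
$$\alpha|S|-C(S)\ge\min_{j\le m}\tilde e_j\ge\gamma.$$
As in Lemma 3, some class of $\mathcal F_m$ contains, w.h.p., at least $e^{n(\gamma-h(u_m))-o(n)}$ disjoint arrangements. Every member has size $2^m$, so a maximal disjoint subfamily of this class has at least $2^{-m}$ times as many members. The output therefore has size at least $e^{n(\gamma-\eta)}$ w.h.p. ∎
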